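\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\no}{\mathit{not}\;}
\newcommand{\op}{\mathit{op}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\tp}[1]{\mathbf{#1}}

\title{A Short Proof of the Completion Theorem\\ for Tight GRINGO Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison, Lifschitz, and Raju extended program completion to \textsc{gringo}
programs with arithmetic, intervals, choice rules, constraints, and aggregates
in rule bodies. They showed that the stable models of a finite tight program
of this kind are exactly the subsets of its vocabulary that satisfy its
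completion. We give a simpler proof of that theorem, in the same generality.
Both directions are obtained from one immediate consequence operator, which is
read off from the reduct of the program. The proof starts from the definitions,
needs no normal form for programs, and relies on no outside results.
\end{abstract}

\section{Introduction}

A programmer who wants to know what an answer set program does can often find
out from its completion \citep{cla78}. Take, for instance, the rules
\begin{equation}\label{ex}
\begin{array}{l}
\{p(\num1..\num2)\},\\
q\leftarrow\cnt\{X:p(X)\}\neq\num1 .
\end{array}
\end{equation}
Their completion says that $p$ is a subset of $\{1,2\}$, and that $q$ holds
just when this subset is not a singleton. These conditions describe the stable
models exactly. The reason is that the program is tight \citep{fag94}: no
predicate depends on itself through positive literals or aggregates.

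\citet{hlr17} proved this for every finite tight program in a large fragment
of the language of \textsc{gringo}. Their proof has ten lemmas. It translates
the program into an infinitary formula, splits off the constraints, and
rewrites the rest as implications with atomic consequents. These steps are
justified by a theorem on infinitary strong equivalence \citep{har15} and by
an infinitary extension of a theorem on constraints \citep{fl05}. The result
is given a completion and a tightness condition of its own, the latter based
on the polarity of occurrences of atoms. Two results of \citet{ly13} then
relate that second completion to stable models.

We show that this intermediate theory can be dispensed with. Fix an
interpretation~$\I$. For a subset $\J$ of $\I$, let $T(\J)$ be the set of
atoms that the reduct of the program relative to~$\I$ produces from $\J$ in
one step, where a violated constraint produces the symbol $\bot$. Unfolding
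the definitions gives three facts:
\begin{itemize}
\item[(a)] $T(\J)\subseteq T(\I)$;
\item[(b)] $\J$ satisfies the reduct iff $T(\I)\subseteq\I$ and
$T(\J)\subseteq\J$;
\item[(c)] $\I$ is a subset of the vocabulary satisfying the completion iff
$T(\I)=\I$.
\end{itemize}
If $\I$ is stable then, by (a) and (b), $T(\I)$ is a subset of $\I$ that
satisfies the reduct, so that it equals~$\I$. Conversely, let the program be
tight, let $T(\I)=\I$, and let $\J$ be a proper subset of $\I$. An atom of
$\I\setminus\J$ that is lowest in the dependency graph belongs to $T(\J)$,
so that $\J$ does not satisfy the reduct.

The ingredients of this argument are classical. The operator $T$ adapts the
operator of \citet{vek76} to reducts \citep{gl88,fer05}, and it treats choice
rules in the manner of \citet{sns02}. For traditional programs, the link
between fixpoints, supported models, and completion is described by
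\citet{abw88}. The first direction is a familiar step from the proof of the
Knaster--Tarski theorem, and the second is the well-foundedness argument
behind Fages' theorem. Our Lemmas~\ref{lem:body} and~\ref{lem:comp} condense
calculations of \citet{hlr17}. What we add is the observation that these
ideas apply directly to all three kinds of \textsc{gringo} rules. Aggregates
can make $T$ nonmonotone, but the weaker property~(a) is enough.

As far as we know, the original proof is the only earlier one for this class
of programs. Later completion theorems for \textsc{gringo}
\citep{flls20,flt22} allow input and output, or weaken tightness, but exclude
aggregates and go through first-order stable models. \citet{fhl22} treat
aggregates by means of first-order stable models as well. \citet{hig26} has
checked Fages' theorem for propositional programs in Lean. The closest
argument to our second direction is that of \citet{fl23}, who also choose a
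lowest missing atom. They prove Fages' theorem for implications with atomic
consequents, using strictly positive occurrences and pointwise stable models.
The infinitary version of their theorem could replace one of the results
cited in the original proof, but the rewriting and the second completion
would remain.

Sections~\ref{sec:programs}--\ref{sec:rules} recall the programs and formulas
of \citet{hlr17}, with aggregates included from the start. The two theorems
are stated in Sections~\ref{sec:completion} and~\ref{sec:tight}, and
Section~\ref{sec:example} illustrates them. Appendix~\ref{app:sem} recalls the
definition of a stable model, and Appendix~\ref{app:proofs} contains the whole
proof.

\section{Programs}\label{sec:programs}

The alphabet includes a \emph{numeral} $\num n$ for each integer $n$,
\emph{symbolic constants}, \emph{variables}, \emph{operation names}, and
\emph{aggregate names}. An $n$-ary operation name $\op$ denotes a partial
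function $\widehat\op$ from $\mathbb Z^n$ to $\mathbb Z$.

\emph{Terms} are built from numerals, symbolic constants, variables,
$\mathit{inf}$, and $\mathit{sup}$ by three constructions: $f(\tp t)$, for a
symbolic constant $f$ and a non-empty tuple $\tp t$ of terms; $\op(\tp t)$,
for a tuple of the appropriate length; and the interval $(t_1..t_2)$. An
expression without variables is \emph{ground}, and a ground term formed by the
first construction alone is \emph{precomputed}. A ground term $t$ has a set
$[t]$ of precomputed \emph{values} (Section~\ref{app:terms}).

Precomputed terms are totally ordered, with $\mathit{inf}$ first,
$\mathit{sup}$ last, and numerals in their usual order. The symbol $\prec$
ranges over $=,\neq,<,>,\leq,\geq$. An aggregate name $\alpha$ denotes an
arbitrary function $\widehat\alpha$ from sets of non-empty tuples of
precomputed terms to precomputed terms. For example, $\widehat\cnt$ returns
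the size of a finite set, and $\mathit{sup}$ for an infinite one.

An \emph{atom} has the form $p(\tp t)$, where $p$ is a symbolic constant. Its
\emph{predicate symbol} is $p/n$, where $n\geq0$ is the length of $\tp t$. A
\emph{literal} is either \emph{positive}, $p(\tp t)$, or \emph{negative},
$\no p(\tp t)$. A \emph{comparison} has the form $t_1\prec t_2$. An
\emph{aggregate expression} has the form
\begin{equation}\label{agg}
\alpha\{\tp t:\tp C\}\prec s,
\end{equation}
where $\tp t$ is a non-empty tuple of terms, $\tp C$ is a conjunction of
literals and comparisons, and $s$ is a variable or a precomputed term. It is
\emph{closed} if $s$ is precomputed.

A \emph{program} is a set of \emph{basic rules}, \emph{choice rules}, and
\emph{constraints}, written respectively as
\[
p(\tp t)\leftarrow\Body,\qquad
\{p(\tp t)\}\leftarrow\Body,\qquad
\leftarrow\Body .
\]
Here $\Body$ is a possibly empty conjunction of literals, comparisons, and
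aggregate expressions. A variable of a rule is \emph{local} if it occurs only
within the parts $\alpha\{\tp t:\tp C\}$ of aggregate expressions; the other
variables are \emph{global}. Substituting precomputed terms for all global
variables gives an \emph{instance} of the rule.

An \emph{interpretation} is a set of atoms $p(\tp r)$ with $\tp r$
precomputed. The \emph{vocabulary} of a program consists of all such atoms
whose predicate symbols occur in the program.

\section{Formulas}\label{sec:formulas}

Completion is written in a first-order language whose variables range over
precomputed terms. Its arguments and formulas are defined together.
\begin{itemize}
\item The \emph{arguments} are numerals, symbolic constants, variables,
$\mathit{inf}$, $\mathit{sup}$, and the expressions $f(\tp a)$ and
$\alpha\{\tp Z\mid F\}$. Here $\tp a$ is a non-empty tuple of arguments,
$\tp Z$ is a non-empty tuple of distinct variables, and $F$ is a formula.
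\item The \emph{formulas} are $p(\tp a)$, $a_1\prec a_2$, $a\in t$, $\bot$,
$F\to G$, and $\forall XF$. Here $a,a_1,a_2$ and the members of $\tp a$ are
arguments, $t$ is a term, and $F,G$ are formulas.
\end{itemize}
The remaining connectives and $\exists$ are the usual abbreviations, and
$\tp a\in\tp t$ abbreviates $\bigwedge_i a_i\in t_i$. The expression
$\alpha\{\tp Z\mid F\}$ binds $\tp Z$. We write $F^{\tp Z}_{\tp r}$ for the
result of substituting $\tp r$ for the free occurrences of $\tp Z$, and use
the same notation for other expressions.

An interpretation $\I$ gives a value to each argument and a truth value to
each formula that has no free variables. Numerals, symbolic constants,
$\mathit{inf}$, and $\mathit{sup}$ denote themselves, and $f(\tp a)$ is
evaluated componentwise. The value of $\alpha\{\tp Z\mid F\}$ is the result of
applying $\widehat\alpha$ to the set of precomputed tuples $\tp r$ such that
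$\I\models F^{\tp Z}_{\tp r}$. Once arguments are replaced by their values,
$p(\tp r)$ is true if it belongs to $\I$, $r_1\prec r_2$ is read in the given
order, and $r\in t$ is true if $r\in[t]$. Connectives and quantifiers are
classical.\footnote{The integer variables of \citet[Section~9]{hlr17} serve to
simplify formulas. They do not occur in the completion itself.}

\section{From Rules to Formulas}\label{sec:rules}

Literals and comparisons are translated as follows, with new variables
$\tp Z,Z_1,Z_2$:
\begin{align*}
\phi\,p(\tp t)&\quad\text{is}\quad\exists\tp Z(\tp Z\in\tp t\land p(\tp Z)),\\
\phi(\no p(\tp t))&\quad\text{is}\quad
  \exists\tp Z(\tp Z\in\tp t\land\neg p(\tp Z)),\\
\phi(t_1\prec t_2)&\quad\text{is}\quad
  \exists Z_1Z_2(Z_1\in t_1\land Z_2\in t_2\land Z_1\prec Z_2).
\end{align*}
For a list $\tp X$ of distinct variables, the translation $\phi^{\tp X}$
agrees with $\phi$ on literals and comparisons, and turns~\eqref{agg} into
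\begin{equation}\label{phiagg}
\exists Y\bigl(\alpha\{\tp Z\mid
\exists\tp X(\tp Z\in\tp t\land\phi\tp C)\}\prec Y\ \land\ Y\in s\bigr),
\end{equation}
where $\tp Z$ and $Y$ are new. Both translations distribute over conjunction.

Let $\tp X$ list the local variables of a rule, and let $\tp V$ be a tuple of
new variables. The \emph{formula representation} of the rule is
\[
\begin{array}{ll}
\tp V\in\tp t\land\phi^{\tp X}(\Body)\to p(\tp V)
  &\text{for a basic rule,}\\[2pt]
\tp V\in\tp t\land\phi^{\tp X}(\Body)\land p(\tp V)\to p(\tp V)
  &\text{for a choice rule,}\\[2pt]
\neg\phi^{\tp X}(\Body)&\text{for a constraint.}
\end{array}
\]
Apart from $\tp V$, its free variables are the global variables of the rule.

\section{Completion}\label{sec:completion}

Let $\Gamma$ be a finite program, and let $R_1,\dots,R_k$ ($k\geq0$) be its
basic and choice rules with $p/n$ in the head. Write the representation of
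$R_i$ as $F_i\to p(\tp V)$, using one tuple $\tp V$ for all~$i$, and let
$\tp U_i$ list the global variables of $R_i$. The \emph{completed definition}
of $p/n$ is
\begin{equation}\label{cdef}
\forall\tp V\Bigl(p(\tp V)\leftrightarrow
\bigvee_{i=1}^k\exists\tp U_iF_i\Bigr).
\end{equation}
The \emph{completion} of $\Gamma$ has one such formula for each predicate
symbol occurring in $\Gamma$, together with the universal closure of the
representation of each constraint.

\begin{theorem}[\citealp{hlr17}]\label{thm1}
If $\I$ is a stable model of a finite program $\Gamma$, then $\I$ is a subset
of the vocabulary of $\Gamma$ and satisfies the completion of $\Gamma$.
\end{theorem}

\section{Tight Programs}\label{sec:tight}

The vertices of the \emph{dependency graph} $G_\Gamma$ are the predicate
symbols occurring in $\Gamma$. An edge leads from $p/n$ to $q/m$ whenever some
rule has $p/n$ in its head and has $q/m$ in a positive literal or an aggregate
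expression of its body. The program is \emph{tight} if $G_\Gamma$ has no
cycles.

\begin{theorem}[\citealp{hlr17}]\label{thm2}
The stable models of a finite tight program $\Gamma$ are exactly the subsets
of the vocabulary of $\Gamma$ that satisfy the completion of $\Gamma$.
\end{theorem}

Interpretations may be infinite here, aggregates may range over infinite
sets, and nothing is assumed about the functions $\widehat\alpha$.

\section{Example}\label{sec:example}

After simplification, the completion of program~\eqref{ex} is
\[
\forall V(p(V)\to V\in\num1..\num2),\qquad
q\leftrightarrow\cnt\{Z\mid p(Z)\}\neq\num1 .
\]
The only edge of the dependency graph goes from $q/0$ to $p/1$. By
Theorem~\ref{thm2}, the stable models are $\{q\}$, $\{p(\num1)\}$,
$\{p(\num2)\}$, and $\{p(\num1),p(\num2),q\}$.

To see the operator $T$ of Section~\ref{app:op} at work, let $\I$ be the last
of these models. The reduct of the body of the second rule is equivalent to
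$p(\num1)\leftrightarrow p(\num2)$. Hence $T(\J)$ always contains $p(\num1)$
and $p(\num2)$, and it contains $q$ when $\J$ has both of these atoms or
neither. The operator is not monotone, since $q$ belongs to $T(\emptyset)$ but
not to $T(\{p(\num1)\})$. Nevertheless $T(\I)=\I$, and a set $\J$ with
$T(\J)\subseteq\J$ must contain first the two $p$-atoms and then~$q$.

\section{Conclusion}

The completion theorem for finite tight \textsc{gringo} programs comes down to
the relation between the conditions $T(\I)=\I$ and $T(\J)\subseteq\J$. Its
proof needs neither strong equivalence nor a separate theory of infinitary
programs. It needs no analysis of polarity either, because forming the reduct
erases negated atoms.

Tightness is used once, to choose an atom of $\I\setminus\J$. In the notation
of Section~\ref{app:op}, the same step works for any well-founded order on
$\I$ such that every $A\in\I$ belongs to $h(R)$ for some instance $R$ with
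$\I\models B_R$ and with all atoms of $B_R^\I$ below~$A$: one takes a minimal
element of $\I\setminus\J$. This is a form of the well-supportedness condition
of \citet{fag94}. It would be useful to have syntactic tests for it that
apply to programs with recursive aggregates.

\appendix

\section{Semantics of Programs}\label{app:sem}

The definitions below are those used by \citet{hlr17}, who follow
\citet{geb15}.

\subsection{Values of Terms}\label{app:terms}

A numeral, a symbolic constant, $\mathit{inf}$, or $\mathit{sup}$ is its own
only value. For a tuple $\tp t$ of ground terms, $[\tp t]$ is
$[t_1]\times\dots\times[t_n]$. Further,
\begin{align*}
[f(\tp t)]&=\{f(\tp r):\tp r\in[\tp t]\},\\
[\op(\tp t)]&=\{\num m:\ m=\widehat\op(k_1,\dots,k_n)
  \text{ for some }(\num{k_1},\dots,\num{k_n})\in[\tp t]\},\\
[t_1..t_2]&=\{\num m:\ k_1\leq m\leq k_2
  \text{ for some }\num{k_1}\in[t_1],\ \num{k_2}\in[t_2]\}.
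\end{align*}
In particular, $[s]=\{s\}$ when $s$ is precomputed.

\subsection{Infinitary Formulas and Stable Models}

\emph{Infinitary formulas} \citep{tru12} are built from precomputed atoms and
$\bot$ by implication and by conjunctions and disjunctions of possibly
infinite sets of formulas. We write $\neg F$ for $F\to\bot$ and $\top$ for
$\neg\bot$. Satisfaction is classical.

The \emph{reduct} $F^\I$ is defined recursively. For an atom $A$, $A^\I$ is
$A$ if $A\in\I$, and $\bot$ otherwise; $\bot^\I$ is~$\bot$. The reduct
distributes over conjunctions and disjunctions. Finally, $(G\to H)^\I$ is
$G^\I\to H^\I$ if $\I\models G\to H$, and $\bot$ otherwise.\footnote{Some
authors also replace conjunctions and disjunctions that are false in $\I$ by
$\bot$. By Lemma~\ref{lem:reduct}, the result is equivalent.} An
interpretation $\I$ is a \emph{stable model} of $F$ if it satisfies $F^\I$ and
no proper subset of $\I$ does.

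\subsection{The Translation $\tau$}

For ground literals,
\[
\tau p(\tp t)\ \text{ is }\bigvee_{\tp r\in[\tp t]}p(\tp r),\qquad
\tau(\no p(\tp t))\ \text{ is }\bigvee_{\tp r\in[\tp t]}\neg p(\tp r).
\]
A ground comparison $t_1\prec t_2$ becomes $\top$ if $r_1\prec r_2$ for some
$r_1\in[t_1]$ and $r_2\in[t_2]$, and $\bot$ otherwise. The translation
distributes over conjunction.

Let $E$ be a closed aggregate expression~\eqref{agg}, let $\tp X$ list its
variables, and let $D$ be the set of all precomputed tuples as long as
$\tp X$. For $\Delta\subseteq D$, put
$[\Delta]=\bigcup_{\tp r\in\Delta}[\tp t^{\tp X}_{\tp r}]$. The set $\Delta$
\emph{justifies} $E$ if $\widehat\alpha[\Delta]\prec s$. The formula $\tau E$
has a conjunctive term
\begin{equation}\label{tauagg}
\bigwedge_{\tp r\in\Delta}\tau(\tp C^{\tp X}_{\tp r})\ \to
\bigvee_{\tp r\in D\setminus\Delta}\tau(\tp C^{\tp X}_{\tp r})
\end{equation}
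for each $\Delta\subseteq D$ that does not justify $E$.

For an instance $R$ of a rule, $\tau R$ is the implication $B_R\to H_R$. Here
$B_R$ is $\tau(\Body)$, and $H_R$ is
\[
\bigwedge_{\tp r\in[\tp t]}p(\tp r),\qquad
\bigwedge_{\tp r\in[\tp t]}\bigl(p(\tp r)\lor\neg p(\tp r)\bigr),\qquad
\text{or}\qquad\bot,
\]
according as $R$ is a basic rule, a choice rule, or a constraint. The
conjunction of these implications over all instances of the rules of $\Gamma$
is denoted by $\tau\Gamma$. The \emph{stable models of} $\Gamma$ are those of
$\tau\Gamma$.\footnote{It makes no difference whether the definition is
restricted to subsets of the vocabulary. No other atoms occur in
$(\tau\Gamma)^\I$, so that a minimal model of this formula contains none.}

\section{Proofs}\label{app:proofs}

Throughout this appendix, $\Gamma$ is a finite program and $\I$ is an
interpretation. By an instance we mean an instance of a rule of $\Gamma$.

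\subsection{Comparing $\phi$ with $\tau$}

\begin{lemma}\label{lem:body}
Let $E$ be a ground literal, a ground comparison, or a closed aggregate
expression, and let $\tp X$ include all variables of $E$. Then
$\I\models\tau E$ iff $\I\models\phi^{\tp X}E$.
\end{lemma}

\begin{proof}
For a literal or a comparison, both sides say that it holds for some choice of
values of its terms.

Let $E$ be~\eqref{agg}. Dropping vacuous quantifiers from~\eqref{phiagg}, we
may assume that $\tp X$ lists exactly the variables of $E$. Put
\[
\Delta_0=\{\tp r\in D:\I\models\tau(\tp C^{\tp X}_{\tp r})\}.
\]
The antecedent of~\eqref{tauagg} is true in $\I$ iff
$\Delta\subseteq\Delta_0$, and its consequent is false iff
$\Delta_0\subseteq\Delta$. Thus \eqref{tauagg} fails exactly for
$\Delta=\Delta_0$, so that $\I\models\tau E$ iff
$\widehat\alpha[\Delta_0]\prec s$. By the case of literals and comparisons,
$\tp r\in\Delta_0$ iff $\I\models(\phi\tp C)^{\tp X}_{\tp r}$. Hence the values
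of $\tp Z$ for which $\exists\tp X(\tp Z\in\tp t\land\phi\tp C)$ holds form
the set $[\Delta_0]$. Since $[s]=\{s\}$, formula~\eqref{phiagg} also says that
$\widehat\alpha[\Delta_0]\prec s$.
\end{proof}

\subsection{The Consequence Operator}\label{app:op}

The next fact is standard \citep{fer05}; we include its proof.

\begin{lemma}\label{lem:reduct}
For any infinitary formula $F$, if some interpretation satisfies $F^\I$ then
$\I\models F$, and if $\I\models F$ then $\I\models F^\I$.
\end{lemma}

\begin{proof}
By induction on $F$. Atoms and $\bot$ are immediate, and both claims pass to
conjunctions and disjunctions. Let $F$ be $G\to H$. If $\I\not\models F$ then
$F^\I$ is $\bot$, and there is nothing to prove. Otherwise $F^\I$ is
$G^\I\to H^\I$. By the induction hypothesis, this formula has the same truth
value in $\I$ as $F$.
\end{proof}

For an instance $R$, define
\[
h(R)=\begin{cases}
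\{p(\tp r):\tp r\in[\tp t]\}&\text{if the head of $R$ is $p(\tp t)$,}\\
\{p(\tp r):\tp r\in[\tp t]\}\cap\I&\text{if the head of $R$ is $\{p(\tp t)\}$,}\\
\{\bot\}&\text{if $R$ is a constraint.}
\end{cases}
\]
The symbol $\bot$ belongs to no interpretation. For $\J\subseteq\I$, let
\[
T(\J)=\bigcup\{h(R): R\text{ is an instance and }\J\models B_R^\I\}.
\]
By Lemma~\ref{lem:reduct},
\begin{equation}\label{top}
T(\J)\ \subseteq\ T(\I)\ =\
\bigcup\{h(R): R\text{ is an instance and }\I\models B_R\}.
\end{equation}

\begin{lemma}\label{lem:closed}
A subset $\J$ of $\I$ satisfies $(\tau\Gamma)^\I$ iff $T(\I)\subseteq\I$ and
$T(\J)\subseteq\J$.
\end{lemma}

\begin{proof}
A subset $\K$ of $\I$ satisfies $H_R^\I$ iff $h(R)\subseteq\K$. This is clear
for basic rules and constraints. For choice rules, note that
$(A\lor\neg A)^\I$ is $A\lor\bot$ if $A\in\I$, and $\bot\lor\top$ otherwise.
Consequently $T(\K)\subseteq\K$ iff $\K$ satisfies $B_R^\I\to H_R^\I$ for all
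instances $R$.

By the definition of the reduct, $\J\models(\tau R)^\I$ iff
$\I\models B_R\to H_R$ and $\J\models B_R^\I\to H_R^\I$. By
Lemma~\ref{lem:reduct}, the first of these conditions is equivalent to
$\I\models B_R^\I\to H_R^\I$. Now apply the previous paragraph with $\K=\I$
and with $\K=\J$.
\end{proof}

\begin{lemma}\label{lem:comp}
$T(\I)=\I$ iff $\I$ is a subset of the vocabulary of $\Gamma$ and satisfies
the completion of~$\Gamma$.
\end{lemma}

\begin{proof}
Substitution for the global variables of a rule commutes with $\phi^{\tp X}$,
which binds only local and new variables. Thus a substitution that produces an
instance $R$ turns $\phi^{\tp X}(\Body)$ into a formula that, by
Lemma~\ref{lem:body}, holds in $\I$ iff $B_R$ does.

Take an atom $p(\tp r)$ of the vocabulary, and substitute $\tp r$ for $\tp V$
in~\eqref{cdef}. Choosing $i$ and values for $\tp U_i$ amounts to choosing an
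instance $R$ with this predicate symbol in the head. For that choice, $F_i$
says that $p(\tp r)\in h(R)$ and $\I\models B_R$. By~\eqref{top}, the
right-hand side of~\eqref{cdef} therefore says that $p(\tp r)\in T(\I)$. So
the completed definitions hold iff $\I$ and $T(\I)$ contain the same atoms of
the vocabulary.

The other formulas of the completion hold iff $\I\not\models B_R$ for every
instance $R$ of a constraint, that is, iff $\bot\notin T(\I)$. The lemma
follows, because each element of $T(\I)$ is $\bot$ or belongs to the
vocabulary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

Let $\I$ be a stable model of $\Gamma$, and put $\J=T(\I)$. Since $\I$
satisfies $(\tau\Gamma)^\I$, Lemma~\ref{lem:closed} gives $\J\subseteq\I$.
By~\eqref{top}, $T(\J)\subseteq\J$. Using Lemma~\ref{lem:closed} again, we see
that $\J$ satisfies $(\tau\Gamma)^\I$. The minimality of $\I$ gives
$T(\I)=\I$, and Lemma~\ref{lem:comp} applies.\qed

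\subsection{Proof of Theorem~\ref{thm2}}

One direction is Theorem~\ref{thm1}. For the other, let $\Gamma$ be tight, and
let $\I$ be a subset of its vocabulary that satisfies its completion. Then
$T(\I)=\I$ by Lemma~\ref{lem:comp}, so that $\I$ satisfies $(\tau\Gamma)^\I$
by Lemma~\ref{lem:closed}. Let $\J$ be a proper subset of $\I$. By
Lemma~\ref{lem:closed}, it suffices to find an element of $T(\J)$ outside
$\J$.

Since $G_\Gamma$ is finite and acyclic, we can choose $A\in\I\setminus\J$ so
that no edge leads from the predicate symbol of $A$ to the predicate symbol of
an atom of $\I\setminus\J$. As $A\in T(\I)$, there is an instance $R$ with
$A\in h(R)$ and $\I\models B_R^\I$. The reduct of a negated atom is $\bot$ or
$\top$, and the translation of a comparison contains no atoms. Hence every
atom of $B_R^\I$ comes from a positive literal or an aggregate expression in
the body of $R$, and an edge leads to its predicate symbol from that of~$A$.
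By the choice of $A$, no atom of $B_R^\I$ lies in $\I\setminus\J$. Thus $\I$
and $\J$ agree on all atoms of $B_R^\I$, so that $\J\models B_R^\I$ and
$A\in T(\J)$.\qed

\end{document}
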